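# Dynamic Collective Choice: The Complexity of Social Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamic collective choice model of Salhab, Le Ny and Malhamé, where $N$ heterogeneous linear quadratic agents cooperatively choose among $l$ destinations while tracking $Z$ times their mean state. Enumerating the choices requires $l^N$ Linear Quadratic Regulator (LQR) problems. We classify the worst-case complexity for every $Z$, holding fixed the state dimension, the horizon, the coupling weight and a bound on the agents' dynamics. If $I-Z$ has operator norm at most one, as in a cohesive swarm, polynomially many LQR problems yield an exact social optimum. For rational data, an additive error $\epsilon$ is then reached in time polynomial in the input size and $\log(1/\epsilon)$. For every other $Z$, the problem is NP-hard. With bounded data, it can still be approximated in polynomial time multiplied by $H^{O(\log H/\log\log H)}$, where $H=N/\epsilon$. Under the Exponential Time Hypothesis, this exponent is optimal for every such $Z$ when $l$ is part of the input.

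## I. Introduction

Discrete choice models with social interactions describe individuals who select one of finitely many alternatives under the influence of their peers [3]. In the dynamic models of [1], [2], an alternative is a destination, and an agent reaches it by steering a linear system. For example, a planner may send robots to several sites while asking them to stay together.

The cooperative problem was formulated by Salhab, Le Ny and Malhamé [1]. They observed that an exact social optimum is obtained from $l^N$ LQR problems. They then used the Mean Field Games methodology of [4] to construct strategies that become optimal as $N\to\infty$, assuming that $L=Z^TZ-Z-Z^T$ is positive semidefinite. This assumption excludes the cohesive swarm $Z=I$, and their analysis leaves open whether the enumeration is necessary.

Later work covers identical agents or approximate solutions. For a variant with identical dynamics and costs, Toumi, Malhamé and Le Ny [5] reduce the search to $\binom{N+l-1}{l-1}$ transport problems. For heterogeneous agents with a convex aggregate cost, Bonnans et al. [6] reach a per agent error of order $1/N$.

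The main contribution of this paper is a classification for heterogeneous agents, with no randomness in the data. The state dimension, horizon, coupling weight and a bound on the dynamics are fixed.

- If $L\preceq0$, polynomially many LQR problems give an exact optimum, even when $l$ grows (Theorem 12). The agents can implement it from one broadcast signal.
- Otherwise the problem is NP-hard with two destinations. Under the Exponential Time Hypothesis (ETH), exponential time in $N$ is necessary (Theorem 2).
- In the hard case, with bounded data and arbitrary $l$, approximation takes quasi-polynomial time in $N/\epsilon$. Its exponent is determined up to a constant factor under ETH (Theorems 3 and 4).

For $Z=zI$, the tractable range is $0\le z\le2$. Every nonzero $L$ allowed by the assumption of [1] lies on the hard side.

The closest classical results concern binary quadratic programs. Maximizing a convex quadratic of fixed rank is polynomial [7], as is the ferromagnetic case [8], while rank one minimization is NP-hard [9]. The two positive results do not apply here. Different dynamics produce interactions of unbounded rank and of both signs, and destination-dependent terminal weights make the cost nonquadratic in the choices.

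Several ingredients have earlier origins. Lemma 7 is in the spirit of the stability argument of Efros and Shklovskii [10]. Lemma 8 ends with Seidenberg's proof of the Erdős–Szekeres theorem [11]. The search procedure adapts the covering construction for exponential attractors [12]. Theorem 4 passes through a subset sum problem with moment constraints, a type of problem studied in [13], and uses a counting argument of Erdős [14].

Section II presents the model. Section III gives the lower bounds and the approximation scheme, Section IV solves the case $L\preceq0$, and Section V concludes.

## II. Mathematical Model

The agents have dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i(0)=x_i^0\in\mathbb R^n,\qquad i=1,\dots,N,$$
with square integrable controls. They minimize
$$J_{soc}(u)=\sum_{i=1}^N\left[\int_0^T\Big\{\frac q2|x_i-Zx^{(N)}|^2+\frac{r_i}2|u_i|^2\Big\}dt+\min_{1\le j\le l}\frac{M_{ij}}2|x_i(T)-p_j|^2\right],$$
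where $x^{(N)}=\frac1N\sum_ix_i$, $l\ge2$ and $q,r_i,M_{ij}>0$. We write $|\cdot|$ for Euclidean and matrix operator norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,T])$.

An *assignment* is a vector $d\in\{1,\dots,l\}^N$. Sending agent $i$ to $p_{d_i}$ gives the LQR cost
$$J^d(u)=\sum_iC_{i,d_i}(u_i)+\frac{qN}2\langle x^{(N)},Lx^{(N)}\rangle,\tag{1}$$
where
$$C_{ij}(u_i)=\frac q2\|x_i\|^2+\frac{r_i}2\|u_i\|^2+\frac{M_{ij}}2|x_i(T)-p_j|^2,\qquad L=(I-Z)^T(I-Z)-I.$$
Thus $L\succeq-I$, and $L\preceq0$ if and only if $|I-Z|\le1$.

Let $J^d_*=\min J^d$. The optimal social cost is $J_*=\min_dJ^d_*$. An assignment is *$\epsilon$-optimal* if $J^d_*\le J_*+\epsilon$, where $0<\epsilon\le1/16$.

We fix $n$ and rational $q,T,Z$ and $R\ge4$. Constants $C$, and those implicit in $O(\cdot)$, depend only on them. All other data form the input. Put $G_i=B_iB_i^T/r_i$.

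**Assumption 1.** For all $i$, $|A_i|\le R$ and $|G_i|\le R$.

**Assumption 2.** For all $i,j$, the numbers $M_{ij}$, $|p_j|$ and $|x_i^0|$ are at most $R$.

Assumption 1 is always in force. Assumption 2 is needed only in Theorem 3, and the hard instances below satisfy both. Controllability is not assumed. Running times refer to rational data written in binary, and $S$ denotes the input size.

ETH asserts that, for some $c>0$, 3-SAT with $s$ variables has no deterministic $O(2^{cs})$ algorithm. By sparsification [15] and copying of variables [16], it excludes time $2^{o(s)}$ even when clauses have at most three literals and variables occur at most three times.

## III. Centralized Social Optimum

### A. Hardness of the Exact Problem

Suppose that $|I-Z|>1$. Rational points are dense on the unit sphere, so we can fix a rational unit vector $e$ with $\lambda=e^TLe>0$. Consider agents with
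$$A_i=0,\qquad B_i=e,\qquad x_i^0=0,\qquad r_i\ge\max(1,4T),$$
and destinations $p_j=\hat p_je$. Define
$$\omega_i=\sqrt{q/r_i},\qquad\alpha_i=r_i\omega_i\coth(\omega_iT)\ge4,\qquad\hat M_{ij}=\frac{M_{ij}\alpha_i}{M_{ij}+\alpha_i},$$
$$g_i=\frac1{r_i\cosh(\omega_iT)},\qquad\varphi_i(t)=\frac{\sinh(\omega_it)}{\omega_i},\qquad\Xi_d=\sum_i\hat M_{i,d_i}\hat p_{d_i}g_i\varphi_i.$$

**Lemma 1.** For every assignment $d$,
$$\frac{q\lambda}{2(1+\lambda)N}\|\Xi_d\|^2\le J^d_*-\frac12\sum_i\hat M_{i,d_i}\hat p_{d_i}^2\le\frac{q\lambda}{2N}\|\Xi_d\|^2.$$

*Proof.* Write $x_i=\xi_ie$. The least running cost in $C_{ij}$ for reaching $\xi_i(T)=\zeta$ is $\alpha_i\zeta^2/2$, attained by a multiple of $\varphi_i$. Minimizing over $\zeta$ shows that $C_{ij}$ has minimum $\hat M_{ij}\hat p_j^2/2$, attained at $\xi_i^\circ=\hat M_{ij}\hat p_jg_i\varphi_i$. Using these trajectories in (1) gives the upper bound.

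For any other trajectory, $C_{ij}$ exceeds its minimum by at least $\frac q2\|\xi_i-\xi_i^\circ\|^2$. By convexity, the middle expression is therefore at least
$$\frac{qN}2\min_w\big\{\|w-\Xi_d/N\|^2+\lambda\|w\|^2\big\},$$
which equals the lower bound. ∎

Any $\hat M_{ij}\in[1/4,1]$ is realized by some $M_{ij}\in[1/4,4/3]$. Our instances have $M_{ij}\in[1/4,4]$ and $|\hat p_j|\le2$, so their optimal terminal states are $O(\sqrt N)$. Rounding $M_{ij}$ and $\hat p_j$ to $O(\log(N/\epsilon))$ bits therefore changes each $J^d_*$ by at most $\epsilon$. We describe the unrounded instances and analyze their $3\epsilon$-optimal assignments.

**Theorem 2.** Let $|I-Z|>1$. Computing an $\epsilon$-optimal assignment, with $\epsilon$ given in binary, is NP-hard for $l=2$. Under ETH, it cannot be done in time $2^{o(N)}\operatorname{poly}(S,\log(1/\epsilon))$.

*Proof.* Take a PARTITION instance of positive integers $a_1,\dots,a_s$, and let $\eta=1/(4\sum a_i)$. Use $N=2s$ agents with a common $r_i$, and destinations $\pm e$. For both destinations, set $\hat M_{ij}=3/4+\eta a_i$ if $i\le s$, and $\hat M_{ij}=3/4$ otherwise.

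Write an assignment as signs $\sigma_i$. The sum subtracted in Lemma 1 does not depend on them, and
$$\Xi_d=\Big(\frac34\sum_{i\le2s}\sigma_i+\eta\sum_{i\le s}\sigma_ia_i\Big)g_1\varphi_1.$$
The bracket is an integer multiple of $\eta$. Its second term has absolute value at most $1/4$, so the bracket vanishes only if $\sum\sigma_ia_i=0$. Conversely, a partition makes it vanish on taking $\sigma_{s+i}=-\sigma_i$.

Take $\epsilon=c\eta^2/N$ with $c$ a small constant. By Lemma 1, every $3\epsilon$-optimal assignment exhibits a partition whenever one exists. Finally, the standard reduction from 3-SAT through SUBSET SUM produces a number of integers linear in the formula length. This gives the ETH statement. ∎

### B. An Approximation Scheme

**Theorem 3.** Under Assumption 2 and for every $Z$, an $\epsilon$-optimal assignment can be computed in time
$$\operatorname{poly}(S)\,H^{O(\log H/\log\log H)},\qquad H=N/\epsilon.$$

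*Proof.* For an optimal $d$, the optimal controls are $u_i=-B_i^T\phi_i/r_i$, where
$$\dot x_i=A_ix_i-G_i\phi_i,\qquad\dot\phi_i=-q(x_i+Lx^{(N)})-A_i^T\phi_i,$$
and $\phi_i(T)=M_{i,d_i}(x_i(T)-p_{d_i})$. The zero control costs at most $CN$. Hence $r_i\|u_i\|^2\le CN$, and Gronwall's inequality bounds all $x_i,\phi_i$ by $C\sqrt N$. Differentiating the system bounds their $j$-th derivatives by $C^{j+1}\sqrt N$.

Let $\delta$ be a small constant times $H^{-2}$. Taylor truncation at a degree $k=O(\log H/\log\log H)$ has error at most $\delta$. Give each agent the menu of controls $-B_i^T\phi/r_i$ with
$$\phi(t)=\sum_{j<k}c_j\frac{t^j}{j!},\qquad c_j\in\delta\mathbb Z^n,\qquad|c_j|\le C^{j+1}\sqrt N.$$
The menu has $H^{O(k)}$ elements. Some selection from the menus has social cost at most $J_*+CN^{3/2}\delta$.

Each resulting state trajectory obeys derivative bounds of the same form. Replace it by a polynomial on the same grid, with uniform error $C\delta$. This changes the coupling term in (1) by at most $CN^{3/2}\delta$.

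Partial sums of these polynomials take $H^{O(k)}$ values. Process the agents in order, storing for each partial sum the least total of $\min_jC_{ij}$, evaluated to accuracy $\delta$. At the end, add the coupling term and select the best entry. The total error is at most $CN^{3/2}\delta\le\epsilon$. ∎

### C. Optimality of the Scheme

The reduction from PARTITION leaves room for a running time polynomial in $1/\epsilon$. The next theorem excludes this and matches Theorem 3.

**Theorem 4.** Let $|I-Z|>1$, and let $l$ be part of the input. Under ETH, no algorithm computes an $\epsilon$-optimal assignment for all instances satisfying Assumptions 1 and 2 in time
$$\operatorname{poly}(S)\,H^{o(\log H/\log\log H)},\qquad H=N/\epsilon.$$

*Proof.* Take a formula with $s$ variables, each occurring at most three times, where $s$ is large. Let $K$ be the least integer with $s\le K^2\kappa/100$, where $\kappa=\lfloor\log_2K\rfloor$. Then $s=\Theta(K^2\log K)$. Put $X=K^{100}$.

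*Nodes and primes.* Place $K$ senders at the nodes $z_a=a$ and $K$ receivers at $z'_b=X+K+b$, for $1\le a,b\le K$. The differences $z'_b-z_a$ lie among $X+1,\dots,X+2K$. Call one of these integers *bad* if all its prime factors are at most $4K$.

For each prime $\pi\le4K$, delete from the interval one integer divisible by the highest power of $\pi$. The power of $\pi$ dividing any other integer of the interval also divides its distance to the deleted one. Hence the product of the remaining bad integers divides $(2K)!$. The number of bad integers is thus at most
$$o(K)+\frac{\log(2K)!}{\log X}\le\frac K{12}.$$
Call $(a,b)$ *good* if $z'_b-z_a$ is not bad. For such a pair, choose a prime $\pi_{ab}>4K$ dividing $z'_b-z_a$.

*Distributing the formula.* Distribute the variables evenly among the senders. We assign the clauses to receivers one at a time. An occurrence of a variable is *carried* by the pair formed by its sender and the receiver of its clause.

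For each clause, choose a receiver such that the pairs involved are good and currently carry at most $\kappa-3$ occurrences. A sender excludes at most $K/12$ receivers through bad pairs, and at most $3\lceil s/K\rceil/(\kappa-2)\le K/12$ through loaded pairs. A clause involves at most three senders, so a receiver is always available. In the end, each pair carries at most $\kappa$ occurrences.

*Selectors.* A *selector* has a node $z$ and a list of options, each with an amplitude $m$. We use $6K$ selectors. Sums below run over good pairs.

- Sender $a$ selects truth values for its variables. The values carried by $(a,b)$ form the binary digits of an integer $0\le h_{ab}<K$. The amplitude is $\sum_bh_{ab}/\pi_{ab}$.
- Receiver $b$ selects values for the occurrences in its clauses that satisfy all these clauses. These define integers $h'_{ab}$ in the same way. The amplitude is $-\sum_ah'_{ab}/\pi_{ab}$.
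- At each node $c=1,\dots,4K$, a slack selector chooses any integer amplitude of absolute value at most $D_0=2K^2(2X)^{4K}$.

Every list has size $K^{O(K)}$, and every selection satisfies $\sum|m|\le D:=6KD_0$. For a polynomial $P$, let $\nu(P)=\sum mP(z)$, summed over the selectors. We prove two claims.

(A) *If the formula is satisfiable, some selection has $\nu(P)=0$ whenever $\deg P<4K$.*

Use a satisfying assignment, so that $h=h'$. Let $\mathcal L_c$ be the Lagrange polynomials for the nodes $1,\dots,4K$. Give slack selector $c$ the amplitude
$$-\sum_{a,b}h_{ab}\,\frac{\mathcal L_c(z_a)-\mathcal L_c(z'_b)}{\pi_{ab}}.$$
The polynomial $\mathcal L_c$ is integer valued, and $(4K)!\,\mathcal L_c$ has integer coefficients. Since $\pi_{ab}>4K$ divides $z'_b-z_a$, each fraction is an integer. The amplitude is at most $D_0$ in absolute value. Lagrange interpolation gives (A).

(B) *If $|\nu(z^j)|\le(2X+1)^{-2K}$ for all $j\le2K$, the senders' truth values satisfy the formula.*

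Fix a good pair $(a,b)$, and let
$$P(z)=\prod_{a'\ne a}(z-z_{a'})\prod_{b'\ne b}(z-z'_{b'}).$$
Its coefficients have total absolute value at most $(2X+1)^{2K-2}$, so $|\nu(P)|<1/(2X)$.

The polynomial $P$ vanishes at all other senders and receivers, and the slack selectors contribute integers. Moreover, $\pi_{ab'}$ divides $P(z_a)$ for $b'\ne b$, and $\pi_{a'b}$ divides $P(z'_b)$ for $a'\ne a$. Since $P(z_a)\equiv P(z'_b)\pmod{\pi_{ab}}$,
$$\nu(P)\equiv\frac{(h_{ab}-h'_{ab})P(z_a)}{\pi_{ab}}\pmod1.$$
Modulo $\pi_{ab}$, each factor of $P(z_a)$ is a nonzero integer of absolute value below $K$. Hence $\pi_{ab}$ does not divide $P(z_a)$. As $|h_{ab}-h'_{ab}|<\pi_{ab}\le2X$, we must have $h_{ab}=h'_{ab}$. This holds for all good pairs and proves (B).

*The control problem.* Let $\delta=K^{-C_1}$, with a constant $C_1>101$ chosen below. For each selector with node $z$, create a main agent and a companion of the kind used in Lemma 1, both with $r_i=q/(\delta z)$. Thus $N=12K$ and $\omega_i^2=\delta z\le1$. Put $\eta=\delta/(4Dq\cosh T)$, so that $\eta D/g_i\le1/4$.

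For each option with amplitude $m$, let $\psi=3/4+\eta m/g_i\in[1/2,1]$. Create a destination $\hat p_j=1/\psi$ dedicated to the main agent, with $\hat M_{ij}=\psi^2$. The companion gets one dedicated destination, defined in the same way with $\psi=-3/4$. Set all other weights $M_{ij}$ equal to $4$.

A dedicated choice contributes $1/2$ to the subtracted term in Lemma 1. Any other choice contributes at least $1$. When all choices are dedicated, the companions cancel the offsets $3/4$, and $\Xi_d=\eta F$ with
$$F(t)=\sum_{j\ge0}\frac{\delta^j\nu(z^j)}{(2j+1)!}\,t^{2j+1}.$$
The terms with $j\ge4K$ have total norm at most
$$\tau:=\sqrt T\,e^TD(2X\delta)^{4K}=\delta^{4K}K^{O(K)}.$$
Here and in the next two displays, the implicit constants do not depend on $C_1$.

Choose a rational $\epsilon$ within a factor two of $\eta^2\tau^2/N$, and suppose that the formula is satisfiable. By (A) and Lemma 1, $J_*\le N/2+C\epsilon$. A $3\epsilon$-optimal assignment therefore uses only dedicated destinations and has $\|F\|\le C\tau$.

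The part of $F$ with $j<4K$ is then a polynomial of degree below $8K$ and norm at most $C\tau$. Expansion in Legendre polynomials bounds its coefficients by $C^K\tau$. For $j\le2K$, we get
$$|\nu(z^j)|\le\delta^{-j}(2j+1)!\,C^K\tau\le\delta^{2K}K^{O(K)}.$$
For a sufficiently large constant $C_1$,
$$\delta^{2K}K^{O(K)}\le(2X+1)^{-2K}.$$
By (B), the assignment reveals a satisfying truth assignment, which can be checked directly.

With $C_1$ now fixed, the construction time, $S$ and $H$ are all $K^{O(K)}$. The excluded algorithm would decide the formula in time $2^{o(K^2\log K)}=2^{o(s)}$. ∎

## IV. Decentralized Social Optimum

We now assume that $|I-Z|\le1$ and drop Assumption 2. Let $\Lambda=(-L)^{1/2}$, so that $0\preceq\Lambda\preceq I$.

### A. Best Responses to a Signal

A *signal* is a path $y\in L_2([0,T],\mathbb R^n)$. Define
$$V_{ij}(y)=\frac1{qN}\min_{u_i}\big\{C_{ij}(u_i)-q\langle y,\Lambda x_i\rangle\big\},$$
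$$\Psi_d(y)=\frac12\|y\|^2+\sum_iV_{i,d_i}(y),\qquad\Psi=\min_d\Psi_d,\qquad\Psi_*=\min\Psi.$$
Each $V_{ij}$ is a concave quadratic, obtained from a single-agent tracking problem. An assignment is a *best response* to $y$ if each $d_i$ minimizes $V_{ij}(y)$ over $j$.

**Lemma 5.** The unique minimizer of $\Psi_d$ is $y_d=\Lambda x^{(N)}$, evaluated at the optimal control of $J^d$. Moreover, $\Psi_d(y_d)=J^d_*/(qN)$ and $\Psi_*=J_*/(qN)$. If the agents apply best response controls to $y$, their social cost is at most $qN\Psi(y)$.

*Proof.* Completing the square in (1) gives
$$\Psi_d(y)=\min_u\Big\{\frac{J^d(u)}{qN}+\frac12\|y-\Lambda x^{(N)}\|^2\Big\},$$
and the minimum is attained by the individual tracking controls. All the claims follow. ∎

Write the Hessian of $\Psi_d$ as $I-S_d$. A *switch vector at $y$* is a vector $\nabla V_{ij}(y)-\nabla V_{ij'}(y)$. We allow $j=j'$.

**Lemma 6.** There are $\mu\in(0,1)$ and an orthogonal projection $\Pi$ of finite rank $k$, depending only on $n,q,T,R$, such that the following hold with $\vartheta=\mu^2/(2400\sqrt k)$.

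(a) $0\preceq S_d\preceq(1-\mu)I$ for every $d$.

(b) $\|(I-\Pi)S_dh\|\le\vartheta\|h\|$ for all $d,h$.

(c) $\|(I-\Pi)v\|\le\vartheta\|v\|$ for every switch vector $v$.

*Proof.* We have $\nabla V_{ij}(y)=-\Lambda x_i/N$, where $x_i$ is the tracking trajectory. It solves
$$\dot x_i=A_ix_i-G_i\phi_i,\qquad\dot\phi_i=-qx_i-A_i^T\phi_i+q\Lambda y,\tag{2}$$
with $x_i(0)=x_i^0$ and $\phi_i(T)=M_{ij}(x_i(T)-p_j)$.

Thus $S_dh=\frac1N\sum_i\Lambda\xi_i$, where $\xi_i$ is the response to $h$ with zero initial state and zero destination. Let $\upsilon_i$ be its control. Optimality under rescaling of $\upsilon_i$ gives
$$q\|\xi_i\|^2+r_i\|\upsilon_i\|^2\le q\|h\|\,\|\xi_i\|.$$
Also $\|\xi_i\|^2\le RT^2e^{2RT}r_i\|\upsilon_i\|^2$. Together with concavity of $V_{ij}$, this proves (a) for any rational $0<\mu\le(1+qRT^2e^{2RT})^{-1}$. The same inequalities give $\|\dot\xi_i\|\le(R+\sqrt{qR})\|h\|$.

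In the difference of two solutions of (2), the signal cancels. By Cayley–Hamilton, each component $f$ of a switch vector solves a monic constant coefficient equation of order $2n$ with bounded coefficients. The pairs consisting of such an equation and a unit vector of initial values form a compact set. On this set, $\|f\|$ is continuous and positive, and $\|\dot f\|$ is continuous. Hence $\|\dot f\|\le C\|f\|$.

Let $\Pi$ project onto the $\mathbb R^n$-valued polynomials of degree below $b$, so that $k=nb$. Legendre expansion gives
$$\|(I-\Pi)f\|^2\le\frac1{b(b+1)}\int_0^Tt(T-t)|\dot f|^2dt\le\frac{T^2}{4b^2}\|\dot f\|^2.$$
The relative errors in (b) and (c) are therefore $O(1/b)$. Since $\vartheta$ has order $1/\sqrt b$, a large constant $b$ suffices. ∎

### B. Counting Nearly Optimal Signals

Define
$$\Delta_d(y)=\sqrt{2(\Psi_d(y)-\Psi_*)},\qquad\Delta=\min_d\Delta_d,$$
$$W_y(d,d')=\sum_i\|\nabla V_{i,d_i}(y)-\nabla V_{i,d'_i}(y)\|.$$
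Since $\nabla\Psi_d(y_d)=0$, Lemma 6(a) implies
$$\|y_d-y_{d'}\|\le W_{y_d}(d,d')/\mu.\tag{3}$$
The next lemma shows that switch vectors between nearly optimal assignments are small in total length, with no help from cancellation.

**Lemma 7.** We have $\|\nabla\Psi_d\|\le\Delta_d$, and the functions $\Delta_d,\Delta$ are 1-Lipschitz. If $d$ is a best response to $y$, then
$$W_y(d,d')\le3\sqrt k\,\Delta_{d'}(y).$$
For arbitrary $d,d'$, we have $W_y(d,d')\le3\sqrt k\,(\Delta_d(y)+\Delta_{d'}(y))$.

*Proof.* The Hessian is at most $I$, so
$$\Psi_*\le\Psi_d(y-\nabla\Psi_d(y))\le\Psi_d(y)-\tfrac12\|\nabla\Psi_d(y)\|^2.$$
This is the gradient bound. It implies $\Delta_d(y+h)^2\le(\Delta_d(y)+\|h\|)^2$, and hence the Lipschitz bounds.

Let $d$ be a best response, and put $v_i=\nabla V_{i,d'_i}(y)-\nabla V_{i,d_i}(y)$. Let $d^U$ agree with $d'$ on a set $U$ of agents and with $d$ elsewhere. Then $\Psi_{d^U}(y)\le\Psi_{d'}(y)$, so $\|\nabla\Psi_{d^U}(y)\|\le\Delta_{d'}(y)$.

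Given $g$, take $U=\{i:\langle g,v_i\rangle\ge0\}$. Then
$$\sum_i|\langle g,v_i\rangle|=\langle g,\nabla\Psi_{d^U}(y)-\nabla\Psi_{d^{U^c}}(y)\rangle\le2\|g\|\Delta_{d'}(y).$$
Averaging over a standard Gaussian $g$ in the range of $\Pi$ gives
$$\sum_i\|\Pi v_i\|\le\sqrt{2\pi k}\,\Delta_{d'}(y).$$
Lemma 6(c) gives the stated bound. The last claim follows by the triangle inequality through a best response. ∎

Put $\gamma=\mu/(16\sqrt k)$. Fix a $\gamma/4$-net $w_1,\dots,w_P$ of the unit ball in the range of $\Pi$. The number $P$ is a constant. Let
$$Q=(2Nl^2+1)^P.$$

**Lemma 8.** Suppose that any two distinct points $y,y'$ of a set $Y$ satisfy
$$\mu\|y-y'\|\ge4\max(\Delta(y),\Delta(y')).$$
Then $Y$ has at most $Q$ elements.

*Proof.* We show that each pair is separated by a decision boundary that the segment between them crosses transversally. We then bound the length of chains of such crossings.

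*A transversal crossing.* Write $y'=y+\ell\tau$ with $\ell>0$ and $\|\tau\|=1$. Let $d,d'$ be best responses to $y,y'$, and put $f_i=V_{i,d_i}-V_{i,d'_i}$. Since $f_i(y)\le0\le f_i(y')$, there is a zero $z_i=y+t_i\tau$ of $f_i$ with $0\le t_i\le\ell$. Put $v_i=\nabla f_i(z_i)$.

Let $d(t)$ use $d_i$ for $t<t_i$ and $d'_i$ afterwards. Summing over the agents gives
$$\nabla\Psi_{d'}(y')-\nabla\Psi_d(y)=\int_0^\ell(I-S_{d(t)})\tau\,dt-\sum_iv_i.$$
Consequently,
$$\sum_i\langle v_i,\tau\rangle\ge\mu\ell-\Delta(y)-\Delta(y')\ge\mu\ell/2.$$
Each $\nabla f_i$ is affine, so its norm at $z_i$ is at most the sum of its norms at the endpoints. By Lemma 7,
$$\sum_i\|v_i\|\le3\sqrt k\,(\Delta_{d'}(y)+\Delta_d(y'))\le3\sqrt k\,(2\ell+\Delta(y)+\Delta(y'))\le7.5\sqrt k\,\ell.$$
Some agent $i$ therefore has $\langle v_i,\tau\rangle>\gamma\|v_i\|$.

By Lemma 6(c), $v_i/\|v_i\|$ is within $\gamma/2$ of some $w_s$. Draw an arrow $y\to y'$ with color $s$, label $(i,d_i,d'_i)$ and marked point $z_i$. Its direction belongs to the convex cone
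$$\mathcal C_s=\{h:\langle w_s,h\rangle>\gamma\|h\|/2\}.$$
Every vector whose direction is within $\gamma/2$ of $w_s$ has positive inner product with every element of $\mathcal C_s$.

*Chains.* Consider a directed path of color $s$. Suppose that two nonconsecutive arrows have the same label, with quadratic $f$ and marked points $z,z'$ in this order. Then $z'-z\in\mathcal C_s$. Since $f$ is quadratic,
$$0=f(z')-f(z)=\tfrac12\langle\nabla f(z)+\nabla f(z'),z'-z\rangle>0,$$
a contradiction. Each label thus appears at most twice, and the path has at most $2Nl^2$ arrows.

Associate with each $y\in Y$ the lengths of the longest paths of the $P$ colors ending at $y$. An arrow strictly increases the entry of its color. Any two points are joined by an arrow, so these vectors are distinct. There are at most $Q$ of them. ∎

### C. The Search Procedure

The following lemma turns a coarse estimate of an optimal signal into a fine one, up to a correction in a space of fixed dimension.

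**Lemma 9.** Let $y^*$ minimize $\Psi$, with best response $d^*$. Suppose that $\|y-y^*\|\le\varrho$ and $\Psi_d(y)\le\Psi(y)+\varrho^2$. Then
$$\|y_d-y^*\|\le\frac{3\varrho}\mu,\qquad\|(I-\Pi)(y_d-y^*)\|\le\frac{\mu\varrho}{200},\qquad W_{y_d}(d,d^*)\le\frac{18\sqrt k\,\varrho}\mu.$$

*Proof.* We have $\Delta_d(y)\le\sqrt3\varrho$, so $\Delta_d(y^*)\le3\varrho$. The vector $h=y_d-y^*$ satisfies
$$h=S_dh-\nabla\Psi_d(y^*).$$
Lemmas 6(a) and 7 give the first bound.

Since $\nabla\Psi_{d^*}(y^*)=0$, the vector $\nabla\Psi_d(y^*)$ is a sum of switch vectors. Their total length is at most $9\sqrt k\varrho$ by Lemma 7. Lemma 6(b) and (c) now give
$$\|(I-\Pi)h\|\le\vartheta(3/\mu+9\sqrt k)\varrho\le\mu\varrho/200.$$
The last bound follows from Lemma 7, using $\Delta_d(y_d)\le3\varrho$ and $\Delta_{d^*}(y_d)\le3\varrho/\mu$. ∎

Fix a finite $\mu/200$-net $\mathcal W$, made of rational polynomials, for the ball of radius $3/\mu$ in the range of $\Pi$. The procedure maintains a list $Y$ and a radius $\varrho$. It starts with $Y=\{0\}$ and
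$$\varrho=\mu^{-1}\sum_i\max_j\|\nabla V_{ij}(0)\|,$$
or any larger radius. While $\varrho>0$, it performs the following round, with $\eta=\mu\varrho/50$.

1. *Respond.* For each $y\in Y$, choose a best response $d$ and compute $y_d$. Let $\mathcal D$ be the set of these assignments.
2. *Jump.* Among the norms of switch vectors at the points $y_d$, $d\in\mathcal D$, let $\beta$ be the largest that does not exceed $18\sqrt k\varrho/\mu$. Put $\varrho'=N\beta/\mu$. If $\varrho'\le\varrho/2$, replace $\varrho$ by $\varrho'$, replace $Y$ by those $y_d$ whose value of $\Psi$ is within $\varrho'^2/2$ of the best among them, and end the round.
3. *Split.* Otherwise form the candidates $y_d+\varrho w$, for $d\in\mathcal D$ and $w\in\mathcal W$. Retain those whose value of $\Psi$ is within $\eta^2$ of the best candidate. Scan them, accepting a point if it is at distance at least $9\varrho/40$ from all points already accepted. The accepted points form the new $Y$, and $\varrho$ is halved.

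**Lemma 10.** At the start of every round and at termination, every minimizer of $\Psi$ is within $\varrho$ of $Y$, we have $\Delta\le2\varrho$ on $Y$, and $|Y|\le Q$.

If Step 2 is omitted, this remains true with errors up to $\varrho^2$ in the value of a best response, $\eta/2$ in $y_d$, $\eta^2/4$ in candidate values, and $\varrho/40$ in distances.

*Proof.* Initially, Lemma 6(a) gives $\|y^*\|\le\|\nabla\Psi_{d^*}(0)\|/\mu\le\varrho$, and the claims follow. For the induction, fix a minimizer $y^*$. Let $d\in\mathcal D$ come from a point within $\varrho$ of it.

In a jump, Lemma 9 shows that every term of $W_{y_d}(d,d^*)$ is at most $\beta$. By (3), $\|y_d-y^*\|\le\varrho'$. Thus $\Psi(y_d)\le\Psi_*+\varrho'^2/2$, and $y_d$ is retained. Every retained point has value at most $\Psi_*+\varrho'^2$, and the list does not grow.

In a split, Lemma 9 provides a candidate within $\eta$ of $y^*$, including the allowed error. Its value is at most $\Psi_*+\eta^2/2$, so it is retained. Every retained point has value at most $\Psi_*+2\eta^2$, and hence $\Delta\le2\eta=\mu\varrho/25$.

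Accepted points are at least $\varrho/5$ apart, so Lemma 8 bounds their number by $Q$. Every retained point is within $\varrho/4$ of an accepted point. Therefore $y^*$ is within $\varrho/4+\eta\le\varrho/2$ of the new list. ∎

The initial radius can be arbitrarily large, and distinct assignments can have arbitrarily close costs. The jumps make the number of rounds independent of both effects.

**Lemma 11.** In exact arithmetic, the procedure reaches $\varrho=0$ after $O(QNl^2\log(QN))$ rounds.

*Proof.* We construct a small set of scales near which all but a few rounds must occur.

*Anchors.* Order the assignments by increasing $\Delta_d^\circ:=\Delta_d(y_d)$, breaking ties arbitrarily. Call $d$ an *anchor* if no earlier $d'$ satisfies $\mu\|y_d-y_{d'}\|\le4\Delta_d^\circ$. By Lemma 8, there are at most $Q$ anchors. Let $\Omega$ be the set of norms of all switch vectors at their signals. Then $0\in\Omega$ and $|\Omega|\le QNl^2$.

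Consider a round and any $d\in\mathcal D$. Lemma 10 gives $\Delta_d^\circ\le2\varrho$. Pass repeatedly to an earlier assignment, as in the definition, until an anchor $c$ is reached. Each step has length at most $\ell=8\varrho/\mu$, and every visited signal has $\Delta\le2\varrho$.

We claim that $\|y_c-y_d\|\le2Q\ell$. Otherwise, for each $j=0,\dots,Q$, some visited signal has distance from $y_d$ in $[2j\ell,(2j+1)\ell]$. These $Q+1$ signals are $\ell$-separated, contradicting Lemma 8. Lemma 7 now gives
$$W_{y_c}(c,d)\le3\sqrt k\,(4\varrho+16Q\varrho/\mu)\le\Gamma\varrho,\qquad\Gamma:=60\sqrt k\,QN^2/\mu^2.\tag{4}$$

*Counting rounds.* Call a round *busy* if $\Omega$ meets $[\varrho/\Gamma,\Gamma\varrho]$. The radius at least halves in each round, so there are at most $|\Omega|(2\log_2\Gamma+1)$ busy rounds.

In any other round, let $\omega$ be the largest element of $\Omega$ below $\varrho/\Gamma$. Every term of the sum $W_{y_c}(c,d)$ in (4) is then at most $\omega$. By (3),
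$$\|y_d-y_c\|\le N\omega/\mu\le\varrho.$$
Switch vectors are 1-Lipschitz in the signal, because their derivatives are differences of two operators $S_d$. Each switch vector at $y_d$ therefore has norm either at most $2N\omega/\mu$, or greater than $(\Gamma-1)\varrho>18\sqrt k\varrho/\mu$.

This holds for every $d\in\mathcal D$, so $\beta\le2N\omega/\mu$. Hence $\varrho'\le\Gamma\omega/2\le\varrho/2$, and a jump occurs. If $\omega=0$, the procedure stops. Otherwise $\omega$ is never again below $\varrho/\Gamma$. At most $|\Omega|$ rounds are therefore not busy. ∎

### D. Exact Social Optimum

For real data, we count LQR solutions as in [1]. An *operation* is the solution of one LQR problem $J^d$ or one single-agent tracking problem, a linear operation, norm or inner product on paths, or an arithmetic operation or comparison on real numbers.

**Theorem 12.** Let $|I-Z|\le1$. Under Assumption 1 alone, the following hold.

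i. For arbitrary real data, an exactly optimal assignment and a minimizer $y^*$ of $\Psi$ can be found in at most $(Nl)^C$ operations.

ii. If $y^*$ is broadcast and each agent applies any best response, computed from its own data, the social cost is exactly $J_*$.

iii. For rational data, an $\epsilon$-optimal assignment can be computed deterministically in time $\operatorname{poly}(S,\log(1/\epsilon))$.

*Proof.* By Lemmas 10 and 11, the procedure has polynomially many rounds, each using polynomially many operations. At termination, every point of $Y$ minimizes $\Psi$. Lemma 5 gives i and ii.

For iii, omit Step 2 and use the tolerances of Lemma 10. Stop when $3qN\varrho^2\le\epsilon$, and return a best response, accurate to $\varrho^2$, to any $y\in Y$. It satisfies
$$J^d_*\le qN\Psi_d(y)\le J_*+3qN\varrho^2.$$
The initial radius can be taken at most exponential in $S$, so the number of rounds is polynomial. It remains to implement the computations with polynomially many bits.

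The iteration $y\mapsto y-\nabla\Psi_d(y)$ contracts to $y_d$ with factor $1-\mu$. It therefore suffices to solve (2) to $b$ bits for a polynomial signal. We do so by shooting on $\phi_i(0)$.

For a homogeneous solution of (2) with $x(0)=0$,
$$\frac d{dt}x^T\phi=-\phi^TG_i\phi-q|x|^2.$$
Thus $x(T)^T\phi(T)\le0$, and $|\phi(T)-M_{ij}x(T)|\ge|\phi(T)|$. If $\phi(T)=0$, the identity forces $x=0$ and then $\phi=0$. Compactness of the set of pairs $(A_i,G_i)$ gives $|\phi(T)|\ge|\phi(0)|/C$. The shooting matrix therefore has a uniformly bounded inverse.

The Picard series for (2) converges at a factorial rate. Truncating it increases the degree of the signal by an additive amount polynomial in $S$ and $b$. We round the coefficients after each step. Values and inner products are then integrals of polynomials. There are polynomially many steps, so all degrees and bit lengths remain polynomial. ∎

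**Remark 1.** Write $y^*=\Lambda\bar x$, where $\bar x$ is the optimal mean path. Then $-q\langle y^*,\Lambda x_i\rangle=q\langle\bar x,Lx_i\rangle$, and the individual problem is the auxiliary problem of [1]. The basin of attraction strategies of that paper are thus exactly optimal at finite $N$ when $L\preceq0$, provided that they track this path. The path depends on the actual population, so finding it requires communication.

## V. Conclusion

With the model constants fixed, the norm of $I-Z$ decides the complexity of the social optimum. When it is at most one, polynomially many LQR problems suffice for every population with bounded dynamics. When it exceeds one, the problem is NP-hard. For bounded data and arbitrarily many destinations, ETH then fixes the approximation exponent at $\Theta(\log H/\log\log H)$.

The exponent in Theorem 12 is independent of the initial states, destinations and terminal weights, but the proof makes it very large. Reducing it to a practical size remains open. It also remains open whether Theorem 4 holds with a fixed number of destinations.
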